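# EXACT CORRECTION OF SHORTCUT LEARNING: FROM SMOOTH-PENALTY STARVATION TO THE ABSOLUTE CONFIDENCE GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Penalties against shortcut learning usually square a statistic that should vanish for an invariant predictor. We show that the shape of the penalty at zero can decide whether the causal feature is learned at all. We study population gradient flow with weight decay on a two-layer ReLU network in which every neuron sees both the causal feature and the shortcut. First, we prove a **Penalized Starvation Theorem**. For labels with no Fourier mass below degree $k\ge4$, strong smooth penalties drive the network to a pure shortcut predictor, while the measured gap stays small throughout. This holds at every width, for strengths up to $\exp(cd^{(k-2)/2})$ in dimension $d$, and it covers GAP-FSO, V-REx and clipped IRMv1. Second, we prove that the **absolute value** of the confidence gap, with a constant coefficient, reproduces shortcut-free training exactly, for every parameter and all time. This uses a symmetric initialization of polynomial width that is not told which coordinates are causal or spurious. Third, we prove that the corrected flow learns $k$-parity in time $O(d^{(k-2)/2})$, and that the strength a squared gap needs to do the same is $\exp(\Theta(d^{(k-2)/2}))$.

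## 1 INTRODUCTION

A network trained on data with an easy spurious cue may never develop the harder feature that determines the label (Geirhos et al., 2020; Pezeshki et al., 2021). A standard remedy is to penalize a measured violation of invariance. IRMv1 squares a derivative of the risk (Arjovsky et al., 2019), and V-REx squares differences of risks (Krueger et al., 2021). GAP-FSO squares the confidence gap $\Delta$ between examples that agree and disagree with the cue (Anonymous, 2027). That work proves that $\gamma\Delta^2$ removes the shortcut when the shortcut and the causal feature have separate subnetworks. It leaves open the dynamical guarantees for entangled representations.

We answer this question for two-layer ReLU networks with weight decay. While the network searches for a hard feature, weight decay shrinks its outputs. The force of a smooth penalty vanishes with the outputs, but the pull of the shortcut does not. The shortcut therefore takes over every neuron at an output scale too small for the penalty to act. A penalty with a corner at zero acts at every scale. For the confidence gap, its force can also cancel the shortcut's force exactly.

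Our contributions are the following:

- We prove permanent starvation under a broad class of smooth penalties, at any width and from random initialization (Theorem 3.1). It occurs with infinite data and a constant fraction of conflicting examples.
- We prove that $\gamma|\Delta|$ recovers the entire shortcut-free trajectory, for any even function of a few hidden bits (Theorem 4.1). For parities, we prove that this trajectory reaches small loss (Theorem 4.2).
- We determine how much the corner may be rounded, up to constants in the exponent (Theorem 5.1).

Section 2 sets up the model. Sections 3–5 state the results, and Sections 6 and 7 discuss their scope. Related work is in Appendix A and all proofs are in Appendix B.

## 2 PRELIMINARIES

### 2.1 TASK AND ENTANGLED NETWORK

Let $S\subset[d]$ be an unknown set of fixed size $q$. Let $b\in\{\pm1\}^S$ be uniform and let $\xi\sim N(0,I_d)$. For a noise level $\nu\in(0,1)$, set
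$$x_i=\sqrt{1-\nu^2}\,b_i+\nu\xi_i\quad(i\in S),\qquad x_i=\xi_i\quad(i\notin S).$$
The label is $y=Y(b)\in\{\pm1\}$. The shortcut $s\in\{\pm1\}$ equals $y$ with probability $p\in(\frac12,1)$, independently of $(b,\xi)$. Write $\mu=2p-1$ and $X=(x,s)$.

The symbol $\mathbb E$ refers to the *balanced* law, in which $s$ is independent and uniform. The training expectation is $\mathbb E_{\rm tr}[F]=\mathbb E[(1+\mu ys)F]$.

**Assumption 2.1 (Hard Feature and Smooth Loss).** *(A1)* $Y(-b)=Y(b)$, and the Fourier coefficients of $Y$ vanish below an even degree $k\ge4$. *(A2)* The loss $\ell$ is $C^2$, with $0\le\ell''\le L$, $\inf\ell=0$ and $\ell'(0)=-1$.

The parity of $k$ bits satisfies (A1). The losses $\frac12(1-u)^2$ and $2\log(1+e^{-u})$ satisfy (A2).

With $\sigma(t)=\max(t,0)$ and $\operatorname{avg}$ denoting the mean over $m$ neurons, the network is
$$z(X)=\operatorname{avg}\,a_j\sigma(W_j\cdot X),\qquad W_j=(w_j,v_j)\in\mathbb R^d\times\mathbb R.$$
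All parameters $\theta_j=(a_j,W_j)$ follow the gradient flow $\dot\theta_j=-m\nabla_{\theta_j}\mathcal L$, where
$$\mathcal L=\mathbb E_{\rm tr}\,\ell(yz)+\Omega(z)+\lambda M,\qquad M=\tfrac12\operatorname{avg}|\theta_j|^2. \tag{1}$$
Here $\Omega$ is the penalty, $\lambda>0$ is the weight decay, and we call $M$ the *mass*. Initializations are *balanced*: $|a_j|=|W_j|>0$. We write $n_j=W_j/|a_j|$ for the direction of neuron $j$.

The **oracle** is the flow from the same initialization with $\mu=0$ and $\Omega=0$.

The confidence gap has an exact expression in this network, although no neuron is reserved for the shortcut (Appendix B.1):
$$\Delta:=\mathbb E_{\rm tr}[yz\mid s=y]-\mathbb E_{\rm tr}[yz\mid s\ne y]=2\,\mathbb E[sz]=\operatorname{avg}\,a_jv_j. \tag{2}$$

### 2.2 PENALTIES AND THEIR RESOLUTION

A *shortcut moment* is a functional $G(z)=\mathbb E\,\psi(z,y,s)$, where $\psi$ is $C^2$ in $z$ with bounded second derivative, and
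$$G(0)=0,\qquad \mathbb E\,\partial_z\psi(0,y,s)=0,\qquad \beta:=\mathbb E[s\,\partial_z\psi(0,y,s)]\neq0.$$
Let $\varphi$ be continuous, odd and nondecreasing, and let $\Phi(t)=\int_0^t\varphi$. Given shortcut moments $G_1,\dots,G_I$, the penalty of **resolution** $\delta>0$ is
$$\Omega_\delta=\delta\sum_{i=1}^I\Phi(G_i/\delta). \tag{3}$$
Its *multipliers* are $\zeta_i=\varphi(G_i/\delta)$.

**Assumption 2.2 (Effective Penalty).** *(P1)* $(\sup\varphi)\sum_i|\beta_i|>\mu$. *(P2)* Either $\varphi$ is bounded, or else $I=1$, $\partial_z\psi(0,y,s)=\beta s$, and $z\equiv0$ at initialization.

Condition (P1) says that the penalty can outweigh the shortcut. The output can be made zero at initialization by pairing neurons with opposite $a_j$. The class includes the following penalties.

- **GAP-FSO.** Take $\psi=2sz$, $\varphi(t)=2t$ and $\delta=1/\gamma$, which gives $\gamma\Delta^2$. Every power $\gamma|\Delta|^N$ with $N>1$ is also included, as is every Huber smoothing of $|\Delta|$ with slope above $\mu/2$.
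- **V-REx.** For environments that differ in $\mu$, the variance of the risks is a multiple of $G^2$, with $\psi=2ys\,\ell(yz)$.
- **Clipped IRMv1.** For environments with correlations $\mu_e\ne0$, take $\psi_e=(1+\mu_eys)\,yz\,\ell'(yz)$ with either loss above. Let $\varphi$ be the identity, clipped at a level satisfying (P1).

## 3 PENALIZED STARVATION THEOREM

**Theorem 3.1 (Starvation under Smooth Penalties).** *Suppose Assumptions 2.1 and 2.2 hold and $0<\lambda<\mu/4$. There are constants $c,C,\delta_0,\rho_0>0$, independent of $d$ and $m$, with the following property.*

*Let $\alpha\le\rho\le\rho_0$. Suppose that initially $|a_j|=\alpha$ for all $j$, that both signs of $a_j$ occur, and that the coordinates of each $n_j$ on $S$ and on $s$ are at most $\rho$ in absolute value. If*
$$\exp\big(-c\rho^{-(k-2)}\big)\le\delta\le\delta_0,$$
*then every solution of the flow with penalty $\Omega_\delta$ satisfies:*

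1. *At all times, $|\Delta|\le M\le C(\alpha^2+\delta)$, and the training loss is at least $\ell(0)-C(\alpha^2+\delta)$.*
2. *$\max_j|w_j|/|v_j|\to0$ exponentially fast.*
3. *$\Pr[\operatorname{sign}z=s]\to1$. In particular, accuracy on conflicting examples tends to zero.*

Independent random signs give $\rho=(d+1)^{-1/2}$ at every width. Uniformly random directions give $\rho=O(\sqrt{\log d/d})$ with high probability at polynomial width.

In words, the penalty keeps the gap small and the network still becomes a pure shortcut classifier. Weight decay erodes all weights at rate $\lambda$. Once the mass reaches the scale $\delta$, the shortcut replenishes $v_j$, and nothing replenishes $w_j$. A stronger penalty only delays this event by a time of order $\log(1/\delta)$, whereas finding the causal feature takes time of order $\rho^{-(k-2)}$.

## 4 THE ABSOLUTE CONFIDENCE GAP

### 4.1 EXACT CANCELLATION

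Now take $\Omega=\gamma|\Delta|$. A solution is an absolutely continuous trajectory whose multiplier $\zeta(t)$ equals $\gamma\operatorname{sign}\Delta$ when $\Delta\ne0$ and lies in $[-\gamma,\gamma]$ when $\Delta=0$.

A *design* is a subgroup $\mathcal G\subset\{\pm1\}^{d+1}$ that contains $-\mathbf 1$ and projects onto all sign patterns on every set of $q+2$ coordinates. Dual BCH codes give designs of size $O(d^{\lfloor q/2\rfloor+1})$ (Alon et al., 1986); adjoining $-\mathbf1$ at most doubles the size.

An initialization is *symmetric* if its multiset of neurons is invariant under $(a,W)\mapsto(\pm a,gW)$ for all $g\in\mathcal G$. Such an initialization has $z\equiv0$. Constructing it requires no knowledge of $S$, $Y$, $\mu$, or the position of the shortcut coordinate.

**Theorem 4.1 (Exact Oracle Recovery).** *Suppose Assumption 2.1 holds and the initialization is symmetric, with $\lambda M(0)\le1$. Let*
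$$\gamma\ge\gamma_0:=\sqrt{L(\ell(0)+1)/2}.$$
*Then the flow with penalty $\gamma|\Delta|$ has a unique solution. It equals the oracle trajectory for all $t\ge0$.*

The shortcut changes the error signal on every example, by an amount that depends on the current prediction. The theorem holds because the total effect of these changes on the parameters is a multiple of the single vector $\nabla\Delta$. One scalar multiplier can therefore cancel it.

### 4.2 CONVERGENCE GUARANTEE

The *sign initialization* consists of the $2|\mathcal G|$ neurons
$$a=\pm\alpha,\qquad W=\alpha g/\sqrt{d+1}\quad(g\in\mathcal G),\qquad \alpha=1/d.$$
For $q=k$ its width can be taken to be $O(d^{k/2+1})$. Taking $\mathcal G=\{\pm1\}^{d+1}$ instead gives the infinite-width limit of independent random signs. Put
$$T_d=d^{(k-2)/2}.$$

**Theorem 4.2 (Learning the Causal Feature).** *Let $Y$ be the parity of $k$ bits, with $k\ge4$ even, and let $\ell$ satisfy (A2). For every $\eta>0$ there are $\lambda_0,\nu_0>0$ such that the following holds for fixed $\lambda\le\lambda_0$ and $\nu\le\nu_0$. There is a constant $C$ such that, for all large $d$, the oracle started from the sign initialization has objective at most $\eta$ for all $t\ge CT_d$.*

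Both layers are trained together throughout. By Theorem 4.1, the guarantee also holds for the absolute gap on the biased data.

## 5 THE CRITICAL PENALTY STRENGTH

**Theorem 5.1 (Sharp Resolution Threshold).** *Let $Y$ be the parity of $k$ bits and use the sign initialization. Fix $\mu\in(0,1)$ and $\eta>0$, and fix sufficiently small $\lambda,\nu>0$. Consider the penalty $\delta\Phi(\Delta/\delta)$, with $\sup\varphi>\gamma_0$. There are constants $c,C,\delta_0>0$ such that, for all large $d$:*

1. *If $e^{-cT_d}\le\delta\le\delta_0$, worst-group accuracy tends to zero.*
2. *If $\delta\le e^{-CT_d}$, or if the penalty is $\gamma|\Delta|$ with $\gamma\ge\gamma_0$, worst-group accuracy is at least $1-\eta$ for all $t\ge CT_d$.*

The groups are the four values of $(y,s)$. Thus $\gamma\Delta^2$ fails for $\delta_0^{-1}\le\gamma\le e^{cT_d}$ and succeeds for $\gamma\ge e^{CT_d}$. The absolute gap succeeds with a coefficient independent of $d$.

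## 6 DISCUSSION

**RQ1: Is the failure caused by the objective or by the dynamics?** For GAP-FSO and V-REx it is caused by the dynamics. The oracle network of Theorem 4.2 has small training objective, and by symmetry its confidence gap and risk gap are both zero. Good solutions therefore exist at every penalty strength. The flow misses them because the shortcut takes over the neurons needed to find them. This cannot happen in the split model of Anonymous (2027), where the causal subnetwork never receives the shortcut as input.

**RQ2: What are the boundaries of the results?**

- They concern two-layer networks, exact population gradient flow and fixed positive weight decay.
- The successful trajectory passes through exponentially small mass. A numerical implementation would need a logarithmic scale or a smaller $\lambda$.
- The negative theorem allows independent initialization, but the positive theorems use a symmetric one.
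- Weak penalties, with $\delta>\delta_0$, are not covered. IRMv1 is covered only with clipping.
- Exact group rebalancing also gives the oracle at the population level. Our results identify which *penalties* can do so.

## 7 CONCLUSION

In an entangled ReLU network, a small confidence gap does not show that the causal feature is being learned. Smooth penalties can keep the gap small while every neuron converges to the shortcut. The absolute gap removes the shortcut's entire effect on training, and a rounded version needs exponentially fine resolution to do the same. Deeper networks and sampled gradients remain open.

## A RELATED WORK

**Shortcut dynamics.** The confidence gap and the comparison with an oracle come from Anonymous (2027). The closest nonlinear analysis is by LaBonte & Muthukumar (2026). They prove that unpenalized SGD prefers a linear shortcut to XOR over a logarithmic time horizon, when the minority fraction vanishes. Our horizon is infinite, the minority fraction is constant, and a strong corrective penalty is present.

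**Failures of invariance penalties.** Rosenfeld et al. (2021) and Kamath et al. (2021) show that invariance objectives can prefer the wrong predictor. Wald et al. (2023) give an obstruction caused by interpolating a finite sample. Zhang et al. (2022) and Chen et al. (2023) study the dependence of these methods on previously learned features. Wang et al. (2026) classify penalties by their expansion around a zero predictor in a bilinear model. That viewpoint is close to our use of resolution.

**Ingredients.** It is classical that an absolute-value penalty can enforce a constraint with a finite coefficient (Zangwill, 1967). Group DRO is a related nonsmooth objective (Sagawa et al., 2020). Separating a ReLU into linear and even parts on symmetric data appears in Lyu et al. (2021). Alignment at small mass, and the traps it creates, appear in Maennel et al. (2018) and Boursier & Flammarion (2024). The escape time $d^{(k-2)/2}$ is familiar from Ben Arous et al. (2021) and Abbe et al. (2023). Barak et al. (2022) and Glasgow (2024) analyze parity learning without a shortcut.

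**This work.** We know of no earlier exponential separation between smooth and nonsmooth penalties on the same statistic in a feature-learning network. The exact cancellation in Theorem 4.1 also appears to be new. Classical exact-penalty theory would enforce $\Delta=0$, but would not identify the resulting trajectory with the oracle's.

## B PROOFS

Unless stated otherwise, implicit constants may depend on $q,Y,\nu,\mu,\lambda,\ell,\psi_i,\varphi$. They never depend on $d,m,\alpha,\rho,\delta$. Function norms are in $L^2$ of the balanced law. The parameter norm is $\|\theta\|^2=\operatorname{avg}|\theta_j|^2$, and parameter gradients $\nabla G$ are taken in this metric.

### B.1 BASIC IDENTITIES

The flow is $\dot\theta_j=\mathbb E[r\,\nabla_{\theta_j}(a_j\sigma(W_j\cdot X))]-\lambda\theta_j$, with residual
$$r=-(1+\mu ys)\,y\ell'(yz)-\sum_i\zeta_i\,\partial_z\psi_i(z,y,s). \tag{4}$$
Homogeneity gives $\frac d{dt}(a_j^2-|W_j|^2)=-2\lambda(a_j^2-|W_j|^2)$. Balance is therefore preserved, and $M=\operatorname{avg}a_j^2$.

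Put $\varepsilon_j=\operatorname{sign}a_j$ and $H_r(n)=\mathbb E[r\sigma(n\cdot X)]$. Then
$$\tfrac d{dt}\log|a_j|=\varepsilon_jH_r(n_j)-\lambda,\qquad \dot n_j=\varepsilon_j(I-n_jn_j^\top)\nabla H_r(n_j). \tag{5}$$
The signs $\varepsilon_j$ are constant. Since $\mathbb E[XX^\top]=I$, we have $\|z\|\le M$ and $|\nabla H_r|\le\|r\|$.

Write $n=(\hat w,\hat v)$. Use $\sigma(t)=(t+|t|)/2$ and the symmetry $(b,X)\mapsto(-b,-X)$, which fixes $y$. This gives
$$H_s(n)=\hat v/2,\qquad H_{ys}(n)=0. \tag{6}$$
The first identity proves (2). It also gives $\|\nabla\Delta\|^2=\operatorname{avg}(a_j^2+v_j^2)\ge M$.

Let $P=H_y$. Set $u=\sqrt{1-\nu^2}\,\hat w_S$ and $\tau^2=|\hat w|^2-|u|^2$. Then $n\cdot X=u\cdot b+\hat vs+\tau\xi_0$, where $\xi_0$ is an independent standard Gaussian. For a nonempty even set $T\subset S$, the identity $|t|=\frac2\pi\int_0^\infty(1-\cos\omega t)\,\omega^{-2}d\omega$ gives
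$$H_{\prod_Tb_i}(n)=-\frac{(-1)^{|T|/2}}\pi\int_0^\infty\prod_{i\in T}\sin(\omega u_i)\prod_{i\in S\setminus T}\cos(\omega u_i)\,\cos(\omega\hat v)\,e^{-\tau^2\omega^2/2}\,\frac{d\omega}{\omega^2}. \tag{7}$$
By (A1), wherever $\tau$ is bounded below on the unit sphere,
$$|P|\lesssim|\hat w_S|^k,\qquad|\nabla P|\lesssim|\hat w_S|^{k-1}. \tag{8}$$

**Lemma B.1 (Regularity).** *Let $\mathcal V$ be the vector field of the loss and weight decay, without the penalty. It is Lipschitz on the set of balanced parameters with given signs and $M\le\bar M$. The Lipschitz constant is independent of $d$ and $m$.*

*Proof.* The residual changes by $O(\|\theta-\theta'\|)$ in $L^2$ when the parameters change. By homogeneity, it remains to show that $\nabla H_r$ is Lipschitz on the unit sphere for fixed $r$. We have $|r|\lesssim1+\operatorname{avg}a_j^2|n_j\cdot X|$.

For unit vectors $e,e'$, the corresponding second derivative of $H_r$ is the density of $n\cdot X$ at zero, times $\mathbb E[r(e\cdot X)(e'\cdot X)\mid n\cdot X=0]$. Condition on $(b,s)$ and put $h=u\cdot b+\hat vs$. The vector $X$ is then Gaussian with bounded mean and covariance at most $I$. Conditioning further on $n\cdot X=0$ shifts its mean by at most $|h|/\tau$. The second derivative is thus bounded by a constant times
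$$\tau^{-1}(1+|h/\tau|^3)\,e^{-h^2/2\tau^2}.$$
If $|\hat w|\ge1/(4\sqrt q)$, then $\tau\ge\nu/(4\sqrt q)$. Otherwise $|h|\ge1/2$. The expression is bounded in both cases. ∎

**Lemma B.2 (Bounded Multipliers).** *Under (P2), the multipliers are bounded independently of $\delta$ as long as $M$ stays below a small constant. If $G=\Delta$, any fixed bound on $M$ suffices.*

*Proof.* Only unbounded $\varphi$ needs an argument. In that case
$$\dot G=-\zeta\|\nabla G\|^2+O(M),\qquad \nabla G=\tfrac\beta2\nabla\Delta+O(M^{3/2}),$$
and the second error term is absent when $G=\Delta$. Hence $\|\nabla G\|^2\gtrsim M$. So $|G|$ decreases whenever $|\zeta|$ exceeds a constant. The claim follows because $G$ starts at zero and $\varphi$ is continuous and monotone. ∎

### B.2 PROOF OF STARVATION (THEOREM 3.1)

**Step 1: The net force on the shortcut.** We work while $M\le\vartheta$ and $|\mathbb E[yz]|\le\vartheta M$, for a small constant $\vartheta$. Steps 2 and 3 verify these conditions for all time.

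By Lemma B.2, expanding (4) at $z=0$ gives
$$r=fs+f'y+f''ys+r_1,\qquad f=\mu-\sum_i\beta_i\zeta_i,\qquad\|r_1\|\lesssim M, \tag{9}$$
with bounded scalars $f,f',f''$. There is no constant term, by the definition of a shortcut moment. The $ys$ term exerts no force, by (6).

The same expansion gives $G_i=\beta_i\Delta/2+O(\vartheta M)$. Choose $\vartheta$ so that $|\Delta|\ge M/2$ implies that $G_i$ has the sign of $\beta_i\Delta$ and that $|G_i|\ge|\beta_i|M/8$. By continuity of $\varphi$ at zero and (P1), there is a constant $C_1\ge1$ such that:

- **(F1)** If $M\le\delta/C_1$, then $f\ge3\mu/4$.
- **(F2)** If $\Delta\le-M/2$, then $f\ge\mu$.
- **(F3)** If $\Delta\ge M/2$ and $M\ge C_1\delta$, then $f<0$.

**Step 2: The shortcut arrives before the causal feature.** Define $A_j$ by $\tanh A_j=\varepsilon_j\hat v_j$, and put
$$A(t)=\tfrac12\int_0^tf,\qquad \tilde w_j=e^{\lambda t}w_j/\alpha.$$
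Then $|a_j|=\alpha e^{-\lambda t}|\tilde w_j|\cosh A_j$. Let $A_*\ge2$ be a large constant, fixed in Step 3, and let $t_*$ be the first time that $A=A_*$. Constants in this step may depend on $A_*$.

For $t\le\min(t_*,c_*\rho^{2-k})$, make the bootstrap assumptions
$$A\ge-2,\qquad|A_j-A|\le\tfrac1{10},\qquad|\tilde w_j-\tilde w_j(0)|\le\rho. \tag{10}$$
They imply $M\lesssim\alpha^2e^{-2\lambda t}$ and $|\hat w_{j,S}|\lesssim\rho$, and they keep $\tau$ bounded below. By (8), the conditions of Step 1 hold when $\rho_0$ is small.

The force $F_j=\nabla H_{r-fs}(n_j)$ satisfies $|F_j|\lesssim\rho^{k-1}+M$. By (5) and (6),
$$\dot A_j=\tfrac12f+O(|F_j|),\qquad|\dot{\tilde w}_j|\lesssim|F_j|,\qquad\int|F_j|\,dt\lesssim c_*\rho+\alpha^2.$$
Since $A_j(0)=O(\rho)$ and $\alpha\le\rho$, choosing $c_*$ and then $\rho_0$ small strictly improves the last two bounds in (10).

If $A=-1$, every $\tanh A_j$ is below $-1/2$. Then $\Delta\le-M/2$, and (F2) gives $\dot A>0$. Thus $A\ge-1$, which closes the bootstrap.

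After time $(2\lambda)^{-1}\log(C/\delta)$, we have $M\le\delta/C_1$, so (F1) gives $\dot A\ge3\mu/8$. Therefore $t_*\lesssim1+\log(1/\delta)$. This is less than $c_*\rho^{2-k}$ if the constants $c$ and $\rho_0$ in the theorem are small enough.

At $t_*$ we have $f\ge0$ and $\Delta\ge M/2$. By (F3),
$$M(t_*)<C_1\delta,\qquad\varepsilon_jv_j>0,\qquad\kappa(t_*)\le\frac1{\sinh(A_*-1)},\qquad\text{where }\kappa:=\max_j\frac{|w_j|}{|v_j|}. \tag{11}$$

**Step 3: The capture is permanent.** Work after $t_*$ while $\kappa\le\kappa_0$ and $M\le2C_1\delta$, with $\kappa_0$ and $\delta_0$ small. Constants in this step do not depend on $A_*$.

The gate $\sigma'(W_j\cdot X)$ differs from $\mathbf 1\{\varepsilon_js>0\}$ only if $|w_j\cdot x|\ge|v_j|$. By the fourth-moment inequality, this event has probability $O(\kappa^4)$. Hence $|P(n_j)|+|\nabla P(n_j)|\lesssim\kappa$, so the conditions of Step 1 hold. Equations (5), (6) and (9) give
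$$\tfrac d{dt}\log|v_j|=\tfrac12f-\lambda+O(\kappa+M),\qquad\tfrac d{dt}\log M=f-2\lambda+O(\kappa+M). \tag{12}$$
By (F3), $M$ cannot cross $C_1\delta$ upward. By (F1) and $\lambda<\mu/4$, it increases whenever it is below $\delta/C_1$. Consequently
$$M(t_*)/C_1^2\le M(t)\le C_1\delta. \tag{13}$$

Next, let $\bar r$ be the residual (4) with $z(x,s)$ replaced by $z(0,s)$ and the multipliers unchanged. It is a bounded function of $(y,s)$, and $\|r-\bar r\|\lesssim\operatorname{avg}|a_j||w_j|\le\kappa M$. Since $Y$ is even, $\mathbb E[x\mid y,s]=0$. Thus $\mathbb E[\bar r\,\mathbf 1\{\varepsilon_js>0\}\,x]=0$. Cauchy–Schwarz and the gate estimate now give
$$|\dot w_j+\lambda w_j|\lesssim|a_j|(\kappa^2+\kappa M).$$
Together with (12), this bounds the upper right derivative of $\kappa$:
$$D^+\kappa\le\big(-\tfrac12f+C(\kappa+M)\big)\kappa.$$
The force $f$, which carries the penalty, cancels in the product $\kappa^2M$:
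$$D^+(\kappa^2M)\le\big(-2\lambda+C(\kappa+M)\big)\kappa^2M\le-\lambda\kappa^2M.$$
By (13),
$$\kappa(t)\le C_1\,\kappa(t_*)\,e^{-\lambda(t-t_*)/2}.$$
Choose $A_*$ so that $C_1/\sinh(A_*-1)<\kappa_0$. The bootstrap then holds forever, which proves claim 2.

**Step 4: Conclusion.** Steps 2 and 3 give the bound on $M$. Convexity gives $\mathbb E_{\rm tr}\ell(yz)\ge\ell(0)-2M$, which proves claim 1.

With probability at least $1-Cm\kappa^4\to1$, neuron $j$ is active exactly when $s=\varepsilon_j$, simultaneously for all $j$. Both signs occur, so $\operatorname{sign}z=s$ on this event. This proves claim 3. ∎

### B.3 PROOF OF EXACT RECOVERY (THEOREM 4.1)

**Step 1: Symmetry of the oracle.** Let $\mathcal G_0$ consist of the elements of $\mathcal G$ that are constant on $S$. Acting on $X$ and on $b$, they preserve the balanced law and the label. They also preserve the initialization.

The oracle $\theta^\circ$ exists for all time because its objective bounds its mass. It is unique by Lemma B.1. Hence its output satisfies $z(gX)=z(X)$ for $g\in\mathcal G_0$. In particular $z$ is even, so $\Delta=0$.

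**Step 2: The shortcut's force has rank one.** Evaluate the training residual at $\theta^\circ(t)$. It differs from the oracle residual by $-\mu sh$, where $h=\ell'(yz)$ is $\mathcal G_0$-invariant. Since $-\mathbf1\in\mathcal G_0$, we have $\mathbb E[sh\,|n\cdot X|]=0$ for every $n$.

For each $i\le d$, the design contains an element that fixes $S\cup\{i\}$ and flips $s$. Therefore $\mathbb E[sh\,x_i]=0$. It follows that
$$H_{sh}(n)=\tfrac12\mathbb E[sh\,(n\cdot X)]=\mathbb E[h]\,H_s(n)\qquad\text{for every }n.$$
So the extra residual acts on every parameter exactly as $-\mu\,\mathbb E[h]\,s$ does. The penalty contributes the residual $-2\zeta s$, and the two cancel for
$$\zeta^\circ=-\tfrac\mu2\,\mathbb E[h].$$
A nonnegative loss with $|\ell''|\le L$ satisfies $(\ell')^2\le2L\ell$. The oracle's loss is at most $\ell(0)+1$, so $|\zeta^\circ|\le\gamma_0$. Thus $\theta^\circ$ solves the flow with penalty $\gamma|\Delta|$.

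**Step 3: Stability and uniqueness.** Let $\dot\theta=\mathcal V(\theta)-\zeta\nabla\Delta(\theta)$ be any trajectory from the same initialization, with bounded $\zeta$ and bounded mass. Put $\chi=\theta-\theta^\circ$.

By (2), $\Delta$ is a quadratic form with $|\Delta(\chi)|\le\|\chi\|^2/2$. Since $\Delta(\theta^\circ)=0$,
$$\langle\chi,\nabla\Delta(\theta)\rangle=\Delta(\theta)+\Delta(\chi),\qquad\langle\chi,\nabla\Delta(\theta^\circ)\rangle=\Delta(\theta)-\Delta(\chi).$$
Lemma B.1 then gives
$$\tfrac12\tfrac d{dt}\|\chi\|^2\le C\|\chi\|^2-(\zeta-\zeta^\circ)\,\Delta(\theta). \tag{14}$$
For the absolute penalty, $(\zeta-\zeta^\circ)\Delta(\theta)\ge0$ because $|\zeta^\circ|\le\gamma$. The mass is bounded on compact time intervals, so Grönwall's inequality gives $\chi\equiv0$. ∎

### B.4 PROOF OF THE CONVERGENCE GUARANTEE (THEOREM 4.2)

**Step 1: Reduction to two neurons.** For $g\in\mathcal G$, let $g^S=\prod_{i\in S}g_i$. The oracle objective and the initialization are invariant under $(a,W)\mapsto(g^Sa,gW)$. By uniqueness, the network always consists of two orbits. They are represented by the neurons that start at $W=\alpha\mathbf1/\sqrt{d+1}$ with $a=\pm\alpha$.

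Put $\varepsilon_*=-(-1)^{k/2}$ and $R=\varepsilon_*P$. Call the representative with sign $\varepsilon_*$ *leading*. It has direction $n$ and mass $M_1=a^2/2$. The other is *trailing*, with direction $n^\flat$ and mass $M_2$. Then $M=M_1+M_2$ and
$$z=\varepsilon_*\big(M_1K_n-M_2K_{n^\flat}\big),\qquad K_n(X)=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}g^S\sigma(gn\cdot X).$$
The oracle residual is $y+O(M)$ in $L^2$. With $\operatorname{grad}$ denoting the spherical gradient, (5) gives
$$\dot n=\operatorname{grad}R(n)+O(M),\qquad\dot n^\flat=-\operatorname{grad}R(n^\flat)+O(M). \tag{15}$$
The logarithmic growth rates of $M_1$ and $M_2$ are $2(R(n)-\lambda)+O(M)$ and $2(-R(n^\flat)-\lambda)+O(M)$.

**Step 2: A sharp local maximum.** Regard $R$ as a function of $(u,\hat v,\tau)$ on the unit sphere, with $\tau\ge0$. In these variables it does not depend on $\nu$. Let $o=(\mathbf1/\sqrt k,0,0)$, and let $\operatorname{dist}$ denote distance to $o$. By (7), $R_*:=R(o)>0$.

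Write $u=\bar u\mathbf1+u'$ with $u'\perp\mathbf1$, and use $R=\frac{\varepsilon_*}2\mathbb E[y\,|u\cdot b+\hat vs+\tau\xi_0|]$. We separate two kinds of pattern $b$.

- Patterns with $\sum b_i=0$ have $y=-\varepsilon_*$. They contribute a negative multiple of $\mathbb E[\,|u'\cdot b+\hat vs+\tau\xi_0|\mid\sum b_i=0]$. This is a norm of $(u',\hat v,\tau)$, because these patterns span $\mathbf1^\perp$.
- For the other patterns, replacing the absolute value by multiplication with $\operatorname{sign}\sum b_i$ costs $O(\operatorname{dist}^2)$ near $o$. The terms in $u'$, $\hat v$ and $\xi_0$ then vanish by symmetry. What remains is a multiple of $\bar u=k^{-1/2}+O(\operatorname{dist}^2)$.

Thus, in a fixed neighborhood of $o$,
$$D:=R_*-R(n)\asymp\operatorname{dist}. \tag{16}$$
Replacing $gn\cdot X$ by $\sum_{i\in S}g_ib_i/\sqrt k$ costs $O(\operatorname{dist})$ in $L^2$. Since $\mathcal G$ projects onto $\{\pm1\}^S$, we obtain
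$$\|z-M_1R_*\,y\|\lesssim M_1D+M_2. \tag{17}$$
The constants in (16) and (17) depend only on $k$.

**Step 3: The dynamics at small overlap.** Consider the region where $|\hat w_S|$ and $|\hat v|$ are at most a small constant $\vartheta$. By (7), on the sphere,
$$R=\Pi\,Q,\qquad\Pi=\prod_{i\in S}\hat w_i.$$
Here $Q$ is a smooth function of the $\hat w_i^2$ ($i\in S$) and of $\hat v^2$. It is symmetric in the $\hat w_i^2$, and $Q(0)>0$. Choose $\vartheta$ so that also $|R|\le\lambda/4$ in this region.

Put $\Xi=kQ+\sum_{i\in S}\hat w_i\partial_iQ+\hat v\,\partial_vQ$. Equation (15) becomes
$$\tfrac d{dt}\hat w_i^2=\pm2\Pi\big(Q+\hat w_i\partial_iQ-\hat w_i^2\Xi\big)+O(M),\qquad\tfrac d{dt}\hat v=\pm\Pi(\partial_vQ-\hat v\,\Xi)+O(M).$$
The upper sign belongs to the leading neuron. Let $Z=|\hat w_S|^2$ and $B=\max_{i,l\in S}|\hat w_i^2-\hat w_l^2|$. For small $\vartheta$, the symmetry of $Q$ gives
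$$\dot Z=\pm\Theta(1)\,\Pi+O(M),\qquad D^+B\lesssim|\Pi|B+M,\qquad D^+|\hat v|\lesssim|\Pi||\hat v|+M. \tag{18}$$
Initially $Z=k/(d+1)$, $B=0$ and $\Pi>0$ for both neurons.

**Step 4: The leading neuron escapes.** For now assume $M_2\le\alpha^2e^{-\lambda t}$; Step 6 verifies this. While $n$ is in the region of Step 3, the same bound holds for $M_1$. Hence $\int M\lesssim d^{-2}$.

As long as $\Pi>0$, the first relation in (18) gives $\int\Pi\lesssim1$ and $Z\ge k/(d+1)-O(d^{-2})$. The other two give $B\lesssim d^{-2}$ and $|\hat v|\lesssim d^{-1/2}$. Since $B\ll Z$, no coordinate on $S$ can vanish, and $\Pi\asymp Z^{k/2}$.

Up to an additive change of $O(d^{-2})$ in $Z$, we therefore have $\dot Z\asymp Z^{k/2}$. So $Z$ reaches $\vartheta^2$ at a time $t_1\asymp T_d$. At that time $M$ is exponentially small in $T_d$. Also, $(\hat w_S,\hat v)$ is within $o(1)$ of the arc on which the $\hat w_i$, $i\in S$, are equal and positive and $\hat v=0$.

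This arc is invariant under the unperturbed flow. Write $u_i=\bar u$ on it. By (7),
$$R=\frac1\pi\int_0^\infty\sin^k(\omega\bar u)\,e^{-\tau^2\omega^2/2}\,\omega^{-2}d\omega.$$
Thus $R>0$ and $\partial_\tau R<0$. Homogeneity gives $\bar u\,\partial_{\bar u}R=R-\tau\partial_\tau R>0$. Along the arc, $\tau$ decreases as $\bar u$ increases. The unperturbed flow therefore converges to the endpoint $|\hat w_S|=1$, where $\operatorname{dist}<2\nu$.

The equations for $(\hat w_S,\hat v)$ are smooth near the arc and do not depend on $d$. By continuous dependence, $\operatorname{dist}\le3\nu$ at a time $t_2=t_1+O(1)$, for all large $d$.

**Step 5: The leading neuron fits the label.** We may assume $\eta<\ell(0)$. Let $U>0$ be the first point with $\ell(U)=\eta/4$, and let $\Gamma_0=-\ell'(U)>0$. Choose
$$\lambda_0=\min\{\Gamma_0R_*/4,\ \eta R_*/(8U)\}.$$
Run the flow from $t_2$ until $M_1R_*=U$. Step 6 shows that $\sup M_2$ and $\int M_2$ are $o(1)$ on this interval. Constants in this step depend only on $k,\ell,\eta$, except in the final bound on the time.

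By (17), the residual is $\Gamma y+e$, where
$$\Gamma=-\ell'(M_1R_*)\in[\Gamma_0,1],\qquad\|e\|\lesssim M_1D+M_2.$$
While $D$ is below a small constant, (5) gives
$$\tfrac d{dt}\log M_1\ge\Gamma_0R_*,\qquad\dot D=-\Gamma|\operatorname{grad}R|^2+O(\|e\|)\le C(M_1D+M_2).$$
The first inequality gives $\int M_1\lesssim1$. The second then gives $D\lesssim\nu+o(1)$. For small $\nu_0$, (16) keeps $n$ in the required neighborhood, which closes this bootstrap.

When $M_1R_*=U$, we have $\|z-Uy\|\lesssim\nu+o(1)$ and $\lambda M\le\eta/4$. The objective is then at most $\eta$, after decreasing $\nu_0$ if necessary. It never increases afterward. Finally, $M_1(t_2)\ge e^{-O(T_d)}$, so the total time is $O(T_d)$.

**Step 6: The trailing neuron is negligible.** Let $t_3>t_2$ be the time at which $M_1$ returns to $\alpha^2$. As long as $M_2\le\alpha^2e^{-\lambda t}$, Steps 4 and 5 give $t\lesssim T_d$, $M\lesssim d^{-2}$ and $\int_0^tM\lesssim d^{-2}$ for $t\le t_3$.

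Apply (18) to $n^\flat$ while $Z\le2k/d$. Then $\int|\Pi|\lesssim T_d\,d^{-k/2}=1/d$. Hence $B\lesssim d^{-2}$ and $|\hat v|\lesssim d^{-1/2}$.

While $\Pi\ge0$, the quantity $Z$ increases by at most $O(d^{-2})$. If $\Pi$ ever vanishes, then $Z\le kB\lesssim d^{-2}$ at that time. The inequality $\dot Z\lesssim Z^{k/2}+M$ then keeps $Z\lesssim d^{-2}$ for a further time of order $d^{k-2}\gg T_d$.

So $Z$ stays below $2k/d$, and $n^\flat$ remains in the region of Step 3. Its mass decays at rate greater than $\lambda$, which verifies the assumed bound up to $t_3$.

After $t_3$, Step 5 lasts only $O(\log d)$ longer. The residual is bounded, so $M_2$ grows by a factor of at most $d^{O(1)}$. It remains exponentially small in $T_d$, as Step 5 required. ∎

### B.5 PROOF OF THE RESOLUTION THRESHOLD (THEOREM 5.1)

**Step 1: Failure.** Since $1=\ell'(0)^2\le2L\ell(0)$, we have $\gamma_0>1/2$. The gap has $\beta=2$, so (P1) holds. Condition (P2) holds because $z\equiv0$ initially. Theorem 3.1, with $\rho=(d+1)^{-1/2}$ and $\alpha=1/d$, gives claim 1.

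**Step 2: Tracking the oracle.** Apply Theorem 4.2 with $\eta'=\eta\,\ell(0)(1-p)/4$. It gives a time $T\lesssim T_d$ at which the oracle objective is at most $\eta'$. The oracle output is even, so its training loss equals its balanced loss.

Along the penalized flow, $\lambda M\le\mathcal L(0)$. Lemma B.2 therefore bounds $\zeta$. Choose $C_2$ with $\varphi(C_2)\ge\gamma_0$.

- If $|\Delta|\ge C_2\delta$, then $(\zeta-\zeta^\circ)\Delta\ge0$.
- Otherwise, $(\zeta-\zeta^\circ)\Delta\ge-O(\delta)$.

Equation (14) now gives
$$\|\theta(T)-\theta^\circ(T)\|^2\lesssim\delta\,e^{O(T_d)}.$$

**Step 3: Conclusion.** The penalty satisfies $\delta\Phi(\Delta/\delta)\le|\zeta||\Delta|\lesssim\|\theta-\theta^\circ\|$. The loss and the mass are Lipschitz on sets of bounded mass. Thus, if $\delta\le e^{-CT_d}$ with $C$ large enough, $\mathcal L(T)\le2\eta'$. This bound persists because $\mathcal L$ is nonincreasing. For the absolute penalty, the same bound follows from Theorem 4.1.

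Each group has training probability at least $(1-p)/2$, and each misclassified example has loss at least $\ell(0)$. The error on every group is therefore at most
$$\frac{2\eta'}{\ell(0)(1-p)/2}=\eta.\qquad∎$$
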